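# Sharp Loyalty Thresholds for Approximating the Metric Competitive Location and Capacity Choice Problem with Multiple Demand Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel model of Beresnev and Melnikov in which the Leader locates facilities and buys capacity before the demand scenario is known, and the Follower enters afterwards. We assume that preferences come from a metric and that demand volumes do not depend on the serving facility. The Leader earns a consumer's payment less a delivery cost proportional to distance, and the Follower's income lies between this amount and the full payment. A decision of the Leader is measured by its shortfall, the difference between the largest market value and the profit. We compare the least shortfall in the original game with the shortfall attainable in a relaxed game, where consumers leave the Leader only for a facility more than $\beta>1$ times closer and the Follower's fixed costs are multiplied by $\lambda\ge1$. For $\lambda>1$ and $\beta\ge5+2\sqrt{10}$, a polynomial algorithm attains the factor $13\lambda/(\lambda-1)$ for any number of listed scenarios. For fixed $\lambda>1$ and $2+\sqrt5\le\beta<5+2\sqrt{10}$, a logarithmic factor is attainable in expected polynomial time, but no polynomial algorithm attains a constant unless P = NP. If $\lambda=1$ or $\beta<2+\sqrt5$, no finite factor is possible.

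Keywords: *competitive facility location, bilevel programming, upper bound, approximation threshold*

## INTRODUCTION

We consider the model of competitive location and capacity choice proposed by Beresnev and Melnikov [1]. The first party, *the Leader*, opens facilities and fixes their capacities. One of several demand scenarios is then realized, and the second party, *the Follower*, opens facilities to maximize its own profit. A party may serve a consumer only from facilities that the consumer prefers to all those of the rival. The Leader maximizes its profit in the worst scenario.

Problems of this family are solved by implicit enumeration and cut generation [2, 3]. Their upper bounds come from mixed-integer estimating problems. In [1] these are strengthened by estimating subsets, which describe where the Follower is bound to open a facility, and the construction of exact and approximate algorithms is named as the next task. We ask when a bound of this kind can be computed in polynomial time and converted into a decision of guaranteed quality.

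The obstacles are considerable. Already with one scenario and no capacities, competitive location is $\Sigma_2^p$-hard [4], and the related $(r|p)$-centroid problem is hard to approximate [5]. A constant guarantee is known for a model with probabilistic choice, but it requires solving a mixed-integer program [6]. For the model of [1], we show that even an exponential factor is out of reach unless P = NP (Proposition 1).

We therefore use resource augmentation [7]: the computed decision is played under more favorable conditions and is compared with the optimum of the original problem. Consumers are given a *loyalty* $\beta>1$ to the Leader, and the Follower's fixed costs are multiplied by $\lambda\ge1$. A multiplicative advantage in distance has been used in the same way to exclude deviations in fair clustering [8] and spatial voting [9]. The factors below refer to the *shortfall* of the profit from the largest market value. Under the metric assumptions of Section 1, with $m$ sites and $n$ consumers, we obtain the following classification for fixed $\beta>1$ and $\lambda\ge 1$.

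| Parameters | Attainable factor |
|---|---|
| $\lambda>1$, $\beta\ge5+2\sqrt{10}\approx11.32$ | $13\lambda/(\lambda-1)$ in polynomial time |
| $\lambda>1$, $2+\sqrt5\le\beta<5+2\sqrt{10}$ | $O(\log(m+n))$ in expected polynomial time; no constant in polynomial time unless P = NP |
| $\lambda=1$ or $\beta<2+\sqrt5\approx4.24$ | none, whatever the running time |

The algorithms solve one linear program and never solve the Follower's problem. We know of no earlier polynomial-time guarantee for this model.

Two features of the model govern the proofs. First, the Leader may keep a consumer from the Follower with a nearby facility while serving that consumer from a distant one. A Follower's facility can then cut off the consumer without gaining anything from it. We control this effect by a metric counterpart of Corollary 3 of [1], combined with the condition that the Follower cannot profitably add one facility (compare [10]).

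Second, consumers of different scenarios share the same capacity. Classical rounding [11] reassigns consumers individually and can destroy this sharing; in [12] it is applied to a robust problem without competition after restricting to static assignments. We instead move the capacity of each site as a whole, retaining the distance factor 3. The idea of sampling in rounds with geometrically changing parameters comes from [13, 14].

Section 1 states the model. Section 2 constructs the estimating linear program, and Section 3 rounds its solutions. Section 4 proves the guarantees, and Section 5 shows that both thresholds are exact.

## 1. MATHEMATICAL MODEL

We use the following sets:

- $I=\{1,\dots,m\}$ is the set of sites;
- $S$ is an explicitly listed set of scenarios;
- $J_s$, $s\in S$, are disjoint nonempty sets of consumers, with union $J$ of size $n$.

The parameters are nonnegative rationals:

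- $f_i$ and $c_i$ are the Leader's fixed cost and unit capacity cost at site $i$;
- $g_i>0$ is the Follower's fixed cost at site $i$;
- $a_j$, $w_j$, and $\tau_j$ are the demand volume, the payment, and the delivery cost per unit distance of consumer $j$.

A metric $d$ is given on $I\cup J$, and distinct points may be at distance zero. We write $d_{ij}=d(i,j)$. Each consumer has a linear order $\succ_j$ on $I$ such that $d_{ij}<d_{kj}$ implies $i\succ_j k$. The incomes $p_{ij}$ of the Leader and $q_{ij}$ of the Follower satisfy

$$p_{ij}=w_j-\tau_jd_{ij},\qquad \max\{0,p_{ij}\}\le q_{ij}\le w_j. \tag{1}$$

This includes the case $p_{ij}=q_{ij}=w_j$ and the case where both parties pay the same delivery costs.

The Leader chooses a *plan* $(X,v)$, consisting of a set $X\subseteq I$ and capacities $v_i\ge0$, $i\in X$. In scenario $s$ the Follower chooses $Z_s\subseteq I\setminus X$. The variable $x_{ij}\ge0$ is the share of consumer $j$ served from $i\in X$.

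In the *original problem* $\mathcal P$, a Leader's facility $i$ *beats* a Follower's facility $k$ for consumer $j$ if $i\succ_jk$, and $\lambda=1$. In the *relaxed problem* $\mathcal P(\beta,\lambda)$, where $\beta>1$ and $\lambda\ge1$ is rational, $i$ beats $k$ for $j$ if $d_{ij}\le\beta d_{kj}$. In either problem, $k$ *captures* $j$ if no $i\in X$ beats $k$ for $j$. Both problems have the form

$$\max\Big(-\sum_{i\in X}(f_i+c_iv_i)+\min_{s\in S}\sum_{j\in J_s}\sum_{i\in X}p_{ij}x_{ij}\Big), \tag{2}$$

$$\sum_{i\in X}x_{ij}\le1,\quad j\in J;\qquad \sum_{j\in J_s}a_jx_{ij}\le v_i,\quad i\in X,\ s\in S, \tag{3}$$

$$x_{ij}=0\ \text{ unless $i$ beats every $k\in Z_s$ for $j$},\qquad j\in J_s,\ s\in S, \tag{4}$$

$$Z_s\in\operatorname*{Argmax}_{Z\subseteq I\setminus X}\Big(\sum_{j\in J_s}\max\{q_{kj}\mid k\in Z\text{ captures }j\}-\lambda\sum_{k\in Z}g_k\Big), \tag{5}$$

where $\max\varnothing=0$. Problem $\mathcal P$ is the model of [1] for the above data. A consumer captured by a facility of $Z_s$ cannot be served by the Leader.

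Let $L^*$ be the optimistic optimal value of $\mathcal P$. Put

$$W_s=\sum_{j\in J_s}w_j,\qquad W=\max_{s}W_s,\qquad \Delta^*=W-L^*.$$

The *shortfall* of a solution is $W$ minus its objective value. It equals

$$\sum_{i\in X}(f_i+c_iv_i)+\max_{s\in S}\big(W-W_s+D_s(x)\big), \tag{6}$$

where

$$D_s(x)=\sum_{j\in J_s}\Big(w_j\Big(1-\sum_ix_{ij}\Big)+\tau_j\sum_id_{ij}x_{ij}\Big).$$

If all $W_s$ are equal, this is the investment plus the worst-case sum of lost payments and delivery costs.

A plan *has factor* $C$ if its shortfall in $\mathcal P(\beta,\lambda)$, with the best shares $x_{ij}$, is at most $C\Delta^*$. Our positive results hold for every choice of optimal responses in (5). The negative results hold even for the choice most favorable to the Leader.

For $o\in I\cup J$, let $B(o,r)=\{i\in I\mid d(o,i)\le r\}$. For $A\subseteq I$, let $d(o,A)=\min_{i\in A}d(o,i)$, with $d(o,\varnothing)=\infty$. We write $y(A)=\sum_{i\in A}y_i$ for any vector $y$, and $x_j(A)=\sum_{i\in A}x_{ij}$. Finally, $z_+=\max\{z,0\}$.

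## 2. UPPER BOUND

For $k\in I$ and $s\in S$, define the *payback radius*

$$R_{ks}=\min\Big\{R\ge0\ \Big|\ \sum_{j\in J_s:\ d_{kj}\le R}q_{kj}>g_k\Big\},$$

with $R_{ks}=\infty$ if there is no such $R$. Fix $\eta>0$ and put $\gamma=3+2\eta$. For $k\in I$ and $j\in J_s$, define the *estimating subset*

$$I_{kj}=\begin{cases}B(j,d_{kj}),&R_{ks}\ge\eta d_{kj},\\ B(k,2R_{ks}),&R_{ks}<\eta d_{kj}.\end{cases}$$

The estimating problem $\mathcal E(\eta)$ has nonnegative variables $y_i$, $v_i$, $x_{ij}$, and $\theta_{kj}$:

$$\max\Big(-\sum_{i\in I}(f_iy_i+c_iv_i)+\min_{s\in S}\sum_{j\in J_s}\sum_{i\in I}p_{ij}x_{ij}\Big), \tag{7}$$

$$x_j(I)\le1,\qquad x_{ij}\le y_i\le1,\qquad i\in I,\ j\in J, \tag{8}$$

$$\sum_{j\in J_s}a_jx_{ij}\le v_i,\qquad i\in I,\ s\in S, \tag{9}$$

$$x_j\big(I\setminus B(j,\gamma d_{kj})\big)\le y(I_{kj})+\theta_{kj},\qquad k\in I,\ j\in J, \tag{10}$$

$$\sum_{j\in J_s}q_{kj}\theta_{kj}\le g_k,\qquad k\in I,\ s\in S. \tag{11}$$

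With one more variable for the minimum, this is a linear program with $O(mn)$ variables and constraints. Denote its optimal value by $U(\eta)$. The values of $\eta$ used below are quadratic irrationals. They enter only the comparisons defining the index sets, so the program has rational data and can be built in polynomial time.

**Lemma 1.** *For every $\eta>0$, we have $L^*\le U(\eta)$.*

*Proof.* Take a feasible solution of $\mathcal P$. Let $y$ be the indicator vector of $X$, and extend $x$ and $v$ by zeros. Then (8) and (9) hold, and the objective values agree. Fix $s$, and call $j\in J_s$ *free* if no facility of $Z_s$ captures it. Put $\theta_{kj}=1$ if $j$ is free and $d_{kj}<d(j,X)$, and $\theta_{kj}=0$ otherwise.

If $\theta_{kj}=1$ for some $j\in J_s$, then $k\notin X\cup Z_s$. Adding $k$ to $Z_s$ raises the Follower's income by at least the left-hand side of (11). Hence (11) follows from the optimality of $Z_s$.

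The left-hand side of (10) is at most 1, and it vanishes if $j$ is not free. So it suffices to consider a free $j$ with $\theta_{kj}=0$ and $X\cap I_{kj}=\varnothing$. Put $t=d_{kj}$ and $R=R_{ks}$. Since $d(j,X)\le t$, the first case in the definition of $I_{kj}$ is impossible. Therefore $R<\eta t$ and $d(k,X)>2R$.

Every $j'\in J_s$ with $d_{kj'}\le R$ now satisfies $d_{kj'}<d(j',X)$. By (11) and the definition of $R$, these consumers cannot all be free. Let $k'\in Z_s$ capture such a consumer $j'$. Then

$$d(j',k')\le d(j',X)\le d(j',j)+d(j,X)\le R+2t,$$

and so

$$d(j,k')\le(t+R)+(R+2t)<\gamma t.$$

By (4), no facility outside $B(j,\gamma t)$ serves $j$. Thus (10) holds. Lemma 1 is proved. □

## 3. ROUNDING OF LOCATIONS AND CAPACITIES

Let $(y,v,x)$ be a nonnegative rational solution of (8) and (9), and let $\varepsilon\in(0,1)$ be rational. A *$(\kappa,\varepsilon)$-rounding* consists of a set $X\subseteq I$ and nonnegative numbers $\hat v_i$, $\hat x_{ij}$, vanishing for $i\notin X$, such that for all $r\ge0$

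$$y(B(o,r))>\varepsilon\ \Longrightarrow\ d(o,X)\le\kappa r,\qquad o\in I\cup J, \tag{12}$$

$$\hat x_j(B(j,\kappa r))\ge x_j(B(j,r))-\varepsilon,\qquad j\in J, \tag{13}$$

$$\sum_{j\in J_s}a_j\hat x_{ij}\le\hat v_i,\qquad i\in X,\ s\in S. \tag{14}$$

**Lemma 2.** *A $(3,\varepsilon)$-rounding with*

$$f(X)\le\frac5\varepsilon\sum_if_iy_i,\qquad \sum_ic_i\hat v_i\le\sum_ic_iv_i$$

*can be found in deterministic polynomial time.*

*Proof.* Number the sites so that $c_1\le\dots\le c_m$. We construct $X$ and a partial map $\varphi\colon I\to X$ with $\varphi(i)\le i$. Put $A_1=\{i\mid y_i>0\}$ and $\delta_h=2\varepsilon/3^h$, so that $\sum_{h\ge1}\delta_h=\varepsilon$.

At step $h$, consider for each $i\in A_h$ the sets

$$\{i'\in A_h\mid i'\le i,\ d(i,i')\le r\},\qquad r\ge0. \tag{15}$$

If all of them have $y$-mass less than $\delta_h$, discard $i$. Otherwise, let $N_i$ be the smallest of them with mass at least $\delta_h$. Next choose $Y_h\subseteq A_h$ as described below. For each nondiscarded $i$ with $N_i\cap Y_h\ne\varnothing$, take $\varphi(i)\in N_i\cap Y_h$. The other nondiscarded sites form $A_{h+1}$. At the end, put $X=\bigcup_hY_h$.

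To choose $Y_h$, let

$$F_h=\sum_{i\in A_h}f_iy_i,\qquad \mu_h=5\cdot3^{h-1}/\varepsilon.$$

Suppose each $i\in A_h$ is included in $Y_h$ independently with probability $\min\{1,5y_i/(2\delta_h)\}$. Each $N_i$ is missed with probability at most $e^{-5/2}<1/12$. Hence

$$\mathbb E\big[f(Y_h)+\mu_{h+1}F_{h+1}\big]\le\Big(\frac5{2\delta_h}+\frac{\mu_{h+1}}{12}\Big)F_h=\mu_hF_h.$$

The conditional expectations are explicit sums of products. We can therefore fix the random choices one at a time without increasing the expectation, and obtain $Y_h$ with

$$f(Y_h)+\mu_{h+1}F_{h+1}\le\mu_hF_h.$$

Summation gives $f(X)\le\mu_1F_1$, as required. Once $\delta_h$ is at most the least positive $y_i$, all probabilities equal 1 and $A_{h+1}=\varnothing$. Thus the number of steps is polynomial.

Fix a ball $B(o,r)$. Call a site $i\in B(o,r)\cap A_1$ *bad* if it was discarded or if $d(i,\varphi(i))>2r$. Let $H$ be the set of bad sites in $A_h\setminus A_{h+1}$. Suppose $y(H)\ge\delta_h$, and let $i$ be the largest element of $H$. The set (15) for $i$ with radius $2r$ contains $H$. Thus $i$ was not discarded, and all of $N_i$ lies within distance $2r$ of $i$. This contradicts the badness of $i$. Hence $y(H)<\delta_h$, and the bad sites have total mass at most $\varepsilon$.

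Every other site of $B(o,r)\cap A_1$ is mapped into $B(o,3r)$. This proves (12). Put

$$\hat v_{i'}=\sum_{i:\,\varphi(i)=i'}v_i,\qquad \hat x_{i'j}=\sum_{i:\,\varphi(i)=i'}x_{ij}.$$

The bound on the bad sites and $x_{ij}\le y_i$ give (13), and (9) gives (14). The capacity cost does not increase, since $c_{\varphi(i)}\le c_i$. Lemma 2 is proved. □

At a logarithmic price, ordinary independent sampling preserves the distances.

**Lemma 3.** *Let $K=\lceil2\varepsilon^{-2}\ln(8m(m+n))\rceil$. A $(1,\varepsilon)$-rounding with*

$$f(X)+\sum_ic_i\hat v_i\le2K\sum_i(f_iy_i+c_iv_i)$$

*can be found in expected polynomial time.*

*Proof.* Include each $i$ in $X$ independently with probability $\pi_i=\min\{1,Ky_i\}$. For $i\in X$, put $\hat v_i=v_i/\pi_i$ and $\hat x_{ij}=x_{ij}/\pi_i$. By Markov's inequality, the cost bound fails with probability at most $1/2$.

For a fixed ball, (12) fails with probability at most $e^{-K\varepsilon}$. The left-hand side of (13) has mean $x_j(B(j,r))\le1$, and its nonconstant summands lie in $[0,1/K]$. By the Chernoff bound, (13) fails with probability at most $e^{-K\varepsilon^2/2}$.

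Only $m$ radii need to be checked for each center, giving at most $2m(m+n)$ conditions. Thus all requirements hold with probability at least $1/4$. We check them and repeat the sampling if necessary. Lemma 3 is proved. □

## 4. AN APPROXIMATE SOLUTION

We now bound the damage that the Follower can do to a rounded plan.

**Lemma 4.** *Let $(y,v,x,\theta)$ be feasible for $\mathcal E(\eta)$, and let $(X,\hat v,\hat x)$ be a $(\kappa,\varepsilon)$-rounding of it, where $\kappa\ge1$. Suppose that $2\varepsilon+1/\lambda<1$ and*

$$\beta\ge\max\Big\{\kappa(3+2\eta),\ 1+\frac{1+\kappa}\eta\Big\}. \tag{16}$$

*Consider the plan $(X,\hat v/(1-2\varepsilon))$ in $\mathcal P(\beta,\lambda)$. For every scenario $s$ and every optimal response $Z$ in it, there are feasible shares $x'$ with*

$$D_s(x')\le\frac{\kappa D_s(x)}{1-2\varepsilon-1/\lambda}.$$

*Proof.* We first show that

$$y(I_{kj})\le\varepsilon,\qquad k\in Z,\ j\in J_s. \tag{17}$$

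Assign each captured consumer to a facility attaining the inner maximum in (5). The consumers assigned to $k\in Z$ bring at least $\lambda g_k>g_k$, since otherwise the Follower would close $k$. Hence $R=R_{ks}$ is finite, and one of these consumers, say $j'$, has $d_{kj'}\ge R$. From $\beta d_{kj'}<d(j',X)\le d_{kj'}+d(k,X)$ we obtain

$$d(k,X)>(\beta-1)R. \tag{18}$$

Suppose $y(I_{kj})>\varepsilon$. If $R\ge\eta d_{kj}$, then (12) and (16) give

$$d(k,X)\le(1+\kappa)d_{kj}\le(\beta-1)R.$$

Otherwise, they give $d(k,X)\le2\kappa R\le(\beta-1)R$, because $\beta\ge3\kappa\ge2\kappa+1$. Both conclusions contradict (18). This proves (17).

Next we construct the shares. For $j\in J_s$, let $k=k(j)$ be a nearest facility of $Z$, and put $r_j=\gamma d_{kj}$. If $Z=\varnothing$, put $r_j=\max_id_{ij}$ and omit all terms involving $k$ below. Write

$$\sigma_j=x_j(B(j,r_j)),\qquad b_j=x_j(I)-\sigma_j,\qquad u_j=1-x_j(I).$$

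By (10) and (17), $(b_j-\varepsilon)_+\le\theta_{kj}$. By (1), $w_j\le q_{kj}+\tau_jd_{kj}$. Therefore

$$w_j(b_j-\varepsilon)_+\le q_{kj}\theta_{kj}+\tau_j\sum_{i\notin B(j,r_j)}d_{ij}x_{ij}. \tag{19}$$

Choose amounts $0\le\xi_{ij}\le\hat x_{ij}$ of total $(\sigma_j-\varepsilon)_+$, using the sites in order of increasing distance from $j$. By (13), this is possible within $B(j,\kappa r_j)$. For $0\le r\le r_j$, the amount placed farther than $\kappa r$ from $j$ equals

$$\big(\sigma_j-\varepsilon-\hat x_j(B(j,\kappa r))\big)_+\le\sigma_j-x_j(B(j,r)).$$

Integrating over $r$, we find

$$\sum_id_{ij}\xi_{ij}\le\kappa\sum_{i\in B(j,r_j)}d_{ij}x_{ij}. \tag{20}$$

Put $x'_{ij}=\xi_{ij}/\max\{1-2\varepsilon,\ \sigma_j-\varepsilon\}$. Then $x'_j(I)\le1$, and the capacity constraints follow from (14). Condition (4) holds because $\kappa r_j\le\beta d(j,Z)$. Moreover,

$$(1-2\varepsilon)\big(1-x'_j(I)\big)\le(1-\varepsilon-\sigma_j)_+\le u_j+(b_j-\varepsilon)_+.$$

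Combine this with (19) and (20), sum over $j\in J_s$, and apply (11):

$$(1-2\varepsilon)D_s(x')\le\kappa D_s(x)+\sum_{j\in J_s}q_{k(j)j}\theta_{k(j)j}\le\kappa D_s(x)+g(Z). \tag{21}$$

The Follower's income is at least $\lambda g(Z)$ and at most the total payment of the captured consumers. The feasible shares $x'$ do not serve these consumers, so $\lambda g(Z)\le D_s(x')$. Substitution into (21) gives the claim. Lemma 4 is proved. □

The two terms in (16) coincide for the following values:

$$\begin{aligned}\kappa&=1:&\eta_1&=(\sqrt5-1)/2,&\beta_1&=2+\sqrt5,\\ \kappa&=3:&\eta_3&=(\sqrt{10}-2)/3,&\beta_3&=5+2\sqrt{10}.\end{aligned} \tag{22}$$

Here $\beta_\kappa$ is their common value.

**Theorem 1.** *Suppose the assumptions of Section 1 hold and $\lambda>1$.*

(a) *If $\beta\ge5+2\sqrt{10}$, a plan with factor $13\lambda/(\lambda-1)$ can be found in deterministic polynomial time.*

(b) *If $\beta\ge2+\sqrt5$, a plan with factor $O\big(\lambda^2(\lambda-1)^{-2}\log(m+n)\big)$ can be found in expected polynomial time.*

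*Proof.* (a) Solve $\mathcal E(\eta_3)$, and apply Lemmas 2 and 4 with $\varepsilon=5(\lambda-1)/(13\lambda)$. For $C=13\lambda/(\lambda-1)$ we have

$$\frac5\varepsilon=\frac3{1-2\varepsilon-1/\lambda}=C,\qquad\frac1{1-2\varepsilon}\le C.$$

Thus the fixed costs, the capacity costs, and every $D_s$ are at most $C$ times their values in the linear program. Since $W-W_s\ge0$, formula (6) bounds the shortfall by $C(W-U(\eta_3))$. By Lemma 1, this is at most $C\Delta^*$.

(b) Solve $\mathcal E(\eta_1)$, and apply Lemmas 3 and 4 with $\varepsilon=(\lambda-1)/(3\lambda)$. The investment grows by a factor of at most $2K/(1-2\varepsilon)\le6K$, and each $D_s$ by at most $1/\varepsilon\le6K$. The same argument gives the factor $6K$. Theorem 1 is proved. □

The construction also applies to the partial solutions used for implicit enumeration in [1]. If some $y_i$ are fixed at 0 or 1 in $\mathcal E(\eta)$, both roundings respect these values.

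## 5. EXACTNESS OF THE THRESHOLDS

All instances in this section have one scenario, $a_j=1$, $\tau_j=0$, and $p_{ij}=q_{ij}=w_j$. They depend on a number $M>0$, and their sites are of two kinds. A *Leader's site* has $g_i>W$, so the Follower never opens it. A *Follower's site* has $f_i=M$, so no plan with shortfall below $M$ uses it. Unspecified values of $f_i$ and $c_i$ are zero.

We first explain why the original problem has to be relaxed.

**Proposition 1.** *Unless P = NP, no polynomial algorithm always finds a plan whose shortfall in $\mathcal P$ is at most $2^{m+n}\Delta^*$.*

*Proof.* Take a CNF formula with $N$ variables. The Leader's sites are the literals and a site $o$ with $c_o=M$. The Follower's sites are $k_0$, with cost 1, and two sites $k_z,k'_z$ for each variable $z$, with costs $1/4$ and $1/2$. The consumers and the beginnings of their orders are as follows:

- each clause is a consumer with payment $M$, who ranks its literals and then $k_0$;
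- a special consumer with payment $M$ ranks $o$ and then all the sites $k_z$;
- each variable $z$ has three consumers with payment 1, whose orders begin with $(k_z,k'_z)$, $(z,k'_z)$, and $(\bar z,k'_z)$.

Every order continues with the remaining Leader's sites and then the remaining Follower's sites. These orders are realized by a metric with all nonzero distances in $[1,2]$. Put $M=3N2^{m+n}+1$.

If the formula is satisfiable, open $o$ and the true literals. The Follower opens exactly the sites $k'_z$, and the open literals can serve all consumers with payment $M$. Hence $\Delta^*\le3N$.

Conversely, consider a plan with shortfall below $M$. It opens $o$ and a literal of each clause, since otherwise a consumer with payment $M$ is captured. If it opens both $z$ and $\bar z$, the Follower opens $k_z$. The special consumer can then be served only from $o$, and its capacity cost and lost payment total at least $M$. Thus the open literals are consistent and satisfy the formula. The assumed algorithm would therefore solve SAT. □

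Fix $\beta>1$ and $\lambda\ge1$. Both thresholds come from one construction. Take rational numbers $R>0$ and $0<\omega<M$, and put $\rho=3+2R$. We build a graph with *main consumers*, each paying $M$, and two types of Leader's sites:

- an *outpost* has $c_i=M$ and is joined to some main consumers by edges of length 1;
- a *plant* has $c_i=0$ and is joined to some main consumers by edges of length $\rho$.

To each main consumer $j$, attach a new path $j,k_j,j',k'_j$ with edge lengths $1$, $R$, and $R+2$. Here $j'$ is an auxiliary consumer paying $\omega$. The vertices $k_j$ and $k'_j$ are Follower's sites with costs $\omega/(2\lambda)$ and $\omega/(3\lambda)$, respectively.

For connectivity, join one extra vertex to all main consumers, outposts, and plants by edges of length $3\rho$. Let $d$ be the shortest-path metric. Main consumers break ties in favor of Leader's sites, and auxiliary consumers in favor of Follower's sites.

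**Lemma 5.** (a) *Let $X$ consist of Leader's sites, and suppose every main consumer is adjacent to an outpost and a plant of $X$. Then $\Delta^*$ is at most $f(X)$ plus the total payment of the auxiliary consumers.*

(b) *Suppose that a plan $(X,v)$ and a main consumer $j$ satisfy $d(j,X)>(\beta-1)R-1$, and that every open plant is farther than $\beta$ from $j$. Then the shortfall of this plan in $\mathcal P(\beta,\lambda)$ is at least $M$.*

*Proof.* (a) In $\mathcal P$, no Follower's site captures a main consumer. Since $d(j',X)=R+2$, the Follower's sites capturing $j'$ are exactly $k_j$ and $k'_j$. The Follower therefore opens precisely the cheaper sites $k'_j$. The nearest of these is at distance $\rho$ from $j$. Hence an adjacent plant can serve $j$ at no capacity cost.

(b) We may assume that $X$ is nonempty and consists of Leader's sites. Then

$$d(j',X)=R+1+d(j,X)>\beta R,$$

so $k_j$ captures $j'$. Let $Z$ be an optimal response.

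If $k_j\in Z$, only outposts may serve $j$. Serving a share $\sigma$ costs at least $M\sigma$ in capacity, and the payment $M(1-\sigma)$ is lost.

If $k_j\notin Z$, another facility of $Z$ must capture $j'$, since otherwise adding $k_j$ would be profitable. Every other site is at distance at least $R+2$ from $j'$. Consequently,

$$d(j,X)>\beta(R+2)-R-1\ge\beta.$$

Thus $k_j$ would also capture $j$. Since $M>\lambda g_{k_j}$, optimality implies that $Z$ already captures $j$, and the payment $M$ is lost. Lemma 5 is proved. □

**Theorem 2.** *Let $\beta>1$ and $\lambda\ge1$, and suppose that $\beta<2+\sqrt5$ or $\lambda=1$. For every $C$, there is an instance with at most four sites and two consumers in which no plan has factor $C$.*

*Proof.* Suppose $\beta<\beta_1$. By (22), a rational $R$ close to $\eta_1$ satisfies $(\beta-1)R<2$ and $\rho>\beta$. Take $M=1$ and one main consumer, adjacent to one outpost and one plant. Lemma 5(a) gives $\Delta^*\le\omega$. Lemma 5(b) applies to every plan and gives shortfall at least 1. It remains to choose $\omega$ small.

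Now suppose $\lambda=1$, and again take $M=1$. Choose a rational $h>0$ with $\beta h<1-h$ and $\beta(1-h)\ge1+h$. On a line, place a Leader's site at 0. Place Follower's sites at 1 and 2, with costs $1+2\omega$ and $\omega$. Two consumers, located at $1-h$ and $1+h$, pay 1 and $3\omega$, respectively.

Let the Leader open only site 0. In $\mathcal P$, the Follower earns $\omega$ from site 1, $2\omega$ from site 2, and zero from both together. It opens site 2 and captures only the second consumer, so $\Delta^*\le3\omega$. In $\mathcal P(\beta,1)$, site 2 captures nobody. The Follower opens site 1 and captures both consumers, so the shortfall is at least 1. Every other choice of $X$ also has shortfall at least 1. Theorem 2 is proved. □

For the other threshold, we use the theorem of Dinur and Steurer [15]: for every $\alpha>0$, it is NP-hard to approximate Set Cover within a factor $(1-\alpha)\ln N$, where $N$ is the size of the ground set.

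**Theorem 3.** *Fix $\lambda\ge1$ and $1<\beta<5+2\sqrt{10}$. Unless P = NP, no polynomial algorithm finds a plan with a constant factor, even for one scenario. If $\beta<5+2\sqrt7$, the same holds for every factor $o(\log n)$.*

*Proof.* By (22), a rational $R$ close to $\eta_3$ satisfies

$$(\beta-1)R<4,\qquad3\rho>\beta. \tag{23}$$

Suppose an algorithm attains an integer factor $C\ge1$. Consider a Set Cover instance with ground set $A$, family $\mathcal Q$, and optimum $\nu\ge1$. Put $N=|A|$. For a nonempty $A'\subseteq A$, build the following instance:

- the main consumers are the pairs $(a,b)\in A\times A'$;
- each $Q\in\mathcal Q$ is a plant with fixed cost 1, adjacent to all $(a,b)$ with $b\in Q$;
- each $(Q,b)\in\mathcal Q\times A'$ is an outpost with fixed cost $1/|A'|$, adjacent to all $(a,b)$ with $a\in Q$.

Put $\omega=1/(N|A'|)$ and $M=3C|\mathcal Q|+1$. Open the plants of an optimal cover and, for every $b$, the outposts of the same cover. Lemma 5(a) gives $\Delta^*\le2\nu+1\le3\nu$. Thus the algorithm returns a plan with shortfall at most $3C\nu<M$. This plan opens at most $3C\nu$ plants, at most $3C\nu|A'|$ outposts, and no Follower's site.

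Let $A''\subseteq A'$ be the set of elements not covered by the open plants. Take $b\in A''$ and $a\in A$. Passing through an outpost does not change the second coordinate of a main consumer. Hence a path from $(a,b)$ to an open plant uses either the extra vertex or at least three edges of length $\rho$. Its length is at least $3\rho>\beta$.

By Lemma 5(b) and (23), we must have $d((a,b),X)<3$. Thus an outpost adjacent to $(a,b)$ is open. It follows that, for every $b\in A''$, the family

$$\{Q\in\mathcal Q\mid(Q,b)\in X\}$$

covers all of $A$.

Put $\delta=3^{-6C}$. If $|A''|>\delta|A'|$, the smallest of these covers has at most $3C\nu/\delta$ sets, and we output it. Otherwise, we keep the sets corresponding to the open plants and repeat the construction with $A''$ in place of $A'$, stopping when $A''$ is empty.

Start with $A'=A$. If the first alternative never occurs, the process ends after at most $1+(\ln N)/(6C)$ rounds. The retained sets then cover $A$, and their number is at most $(3C+\tfrac12\ln N)\nu$. We have approximated Set Cover in polynomial time within

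$$\max\big\{3C\cdot3^{6C},\ 3C+\tfrac12\ln N\big\}.$$

For large $N$ this is less than $\tfrac34\ln N$, which implies P = NP.

Finally, let $\beta<5+2\sqrt7$. Then $(\beta-9)(\beta-1)<12$, so there is a rational $R>0$ with $(\beta-1)R<2$ and $3\rho>\beta$. Use the elements of $A$ as main consumers, and give each its own outpost with zero fixed cost. Let each $Q\in\mathcal Q$ be a plant with fixed cost 1, adjacent to its elements. Put $\omega=1/N$ and $M=2N|\mathcal Q|+1$.

Now $n=2N$ and $\Delta^*\le2\nu$. A plan with factor $C\le N$ has shortfall below $M$. By Lemma 5(b), its open plants cover $A$, and there are at most $2C\nu$ of them. Thus $C=o(\log n)$ implies P = NP. Theorem 3 is proved. □

## CONCLUSION

For the metric model of Section 1, we have constructed a linear estimating problem whose solutions can be rounded to plans of guaranteed quality for any number of scenarios. For fixed $\beta>1$ and $\lambda>1$, a factor depending only on the instance size exists exactly when $\beta\ge2+\sqrt5$. Assuming P ≠ NP, a constant factor is attainable in polynomial time exactly when $\beta\ge5+2\sqrt{10}$. The lower bounds use one scenario, so demand uncertainty moves neither threshold.

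The guarantees concern the shortfall rather than the ratio of profits, and they compare the relaxed game with the original one. Two questions remain open: the exact growth of the best factor for $5+2\sqrt7\le\beta<5+2\sqrt{10}$, and the loyalty needed for a constant factor in the Euclidean plane.

## REFERENCES

1. V. L. Beresnev and A. A. Melnikov, "An Upper Bound for the Competitive Location and Capacity Choice Problem with Multiple Demand Scenarios," J. Appl. Indust. Math. **11** (4), 472–480 (2017).
2. V. L. Beresnev, "Branch-and-Bound Algorithm for a Competitive Facility Location Problem," Comput. Oper. Res. **40** (8), 2062–2070 (2013).
3. V. Beresnev and A. Melnikov, "Approximation of the Competitive Facility Location Problem with MIPs," Comput. Oper. Res. **104**, 139–148 (2019).
4. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," Diskretn. Anal. Issled. Oper. **21** (4), 62–79 (2014).
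5. H. Noltemeier, J. Spoerhase, and H.-C. Wirth, "Multiple Voting Location and Single Voting Location on Trees," European J. Oper. Res. **181** (2), 654–667 (2007).
6. M. Qi, R. Jiang, and S. Shen, "Sequential Competitive Facility Location: Exact and Approximate Algorithms," arXiv:2103.04259 (2021).
7. B. Kalyanasundaram and K. Pruhs, "Speed Is as Powerful as Clairvoyance," J. ACM **47** (4), 617–643 (2000).
8. X. Chen, B. Fain, L. Lyu, and K. Munagala, "Proportionally Fair Clustering," in *Proc. 36th International Conference on Machine Learning* (2019).
9. B. Aronov, M. de Berg, J. Gudmundsson, and M. Horton, "On β-Plurality Points in Spatial Voting Games," ACM Trans. Algorithms **17** (3) (2021).
10. X. Shi, O. A. Prokopyev, and T. K. Ralphs, "Mixed Integer Bilevel Optimization with a $k$-Optimal Follower: A Hierarchy of Bounds," Math. Program. Comput. **15**, 1–51 (2023).
11. D. B. Shmoys, É. Tardos, and K. Aardal, "Approximation Algorithms for Facility Location Problems," in *Proc. 29th ACM Symposium on Theory of Computing* (1997).
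12. O. El Housni, V. Goyal, and D. Shmoys, "On the Power of Static Assignment Policies for Robust Facility Location Problems," arXiv:2011.04925 (2020).
13. K. Varadarajan, "Weighted Geometric Set Cover via Quasi-Uniform Sampling," in *Proc. 42nd ACM Symposium on Theory of Computing* (2010).
14. Z. Jiang, K. Munagala, and K. Wang, "Approximately Stable Committee Selection," in *Proc. 52nd ACM Symposium on Theory of Computing* (2020).
15. I. Dinur and D. Steurer, "Analytical Approach to Parallel Repetition," in *Proc. 46th ACM Symposium on Theory of Computing* (2014).
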